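\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\past}{\mathtt{past}}
\newcommand{\In}{\mathtt{in}}
\newcommand{\Out}{\mathtt{out}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\code}{\mathtt{code}}

\title{Distinguishability of causal structures when nothing is assumed about the physics of their latent nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which causal structures can be told apart by probing their visible variables, if their latent nodes need not be classical? For classical latent nodes the answer is given by the mDAG, but this answer is known to fail in more general theories. We allow the latent nodes to be devices of an arbitrary causal operational-probabilistic theory, and we let the experimenter choose a measurement setting, observe and intervene at each visible node. We give a necessary and sufficient graphical criterion for one causal structure to realize all the data that another can, with no restriction on either graph. The same criterion characterizes those dominance relations under Observe\&Do probing that remain valid inside every larger causal structure. It implies that the only features of the mDAG that can be learned are its directed edges and its faces of size at most three. Indeed, every causal structure is equivalent to one whose sources each serve at most three visible nodes. Equivalence is decidable, but it is EXPTIME-complete already for five visible nodes, so no efficiently computable invariant can take the place of the mDAG. Finally, for quantum latent nodes, we determine exactly when a causal structure is dominated by one whose latent nodes are exogenous.
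\end{abstract}

\section{Introduction}

Before trying to discover a causal structure from data, one should know which causal structures can be distinguished at all. For classical latent variables, Ansanelli, Wolfe and Spekkens~\cite{AWS} settled this question. Suppose that one observes the natural value of each visible variable and then forces it to a value of one's choice. Under this \emph{Observe\&Do} probing scheme, two causal structures are indistinguishable exactly when they have the same mDAG~\cite{Evans}. Moreover, one of them \emph{dominates} the other, meaning that it can realize all the data that the other can, exactly when its mDAG contains all the directed edges and faces of the other's.

Bell experiments give us a reason not to assume that latent nodes are classical~\cite{WoodSpekkens}, and Ref.~\cite{AWS} closes by asking what becomes of its classification when they are quantum. More broadly, one can ask which conclusions about causal structure are independent of the physical theory. The standard framework for this question is that of Henson, Lal and Pusey~\cite{HLP}, where a causal structure is said to explain some data if it does so in at least one causal operational-probabilistic theory.

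The difficulty lies in the \emph{intermediate} latent nodes, those that have parents. Consider a source that serves Alice, Bob and Charlie, and a variable that influences Bob and Charlie. The variable might reach them separately, or it might control a hidden device that processes their systems jointly. Classically this makes no difference, since Bob and Charlie can each run a replica of the device on a copy of its input. If systems cannot be copied, the two hypotheses are distinguishable. The first example of this kind is Fig.~8 of Ref.~\cite{QuantumInflation}. Centeno and Wolfe~\cite{CentenoWolfe} found many others, some of them theory-independent, and asked for a general classification. More recently, Centeno \emph{et al.}~\cite{Coord1,Coord2} constructed a theory in which intermediate latent nodes let four parties share a random bit with no cause common to all four. Beyond classical theory, then, the mDAG omits some distinctions that can be tested, and the usual test for its large faces is invalid. To our knowledge, no general criterion for equivalence or dominance was available, nor was either relation known to be decidable.

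In this work we solve the theory-independent problem for arbitrary causal structures. The probing scheme that we use supplements Observe\&Do with a choice of measurement setting at each visible node. Equivalently, we characterize the Observe\&Do dominance relations that persist when both structures are placed in a common larger context. These are the relations that can be used as rules for rewriting part of a graph.

Our first main result, Theorem~\ref{th_main}, is the criterion. To each connected component of the common past of two visible nodes in one structure, it associates a family of subsets of their common past in the other, which we call \emph{quorums}. The quorums are generated by a single rule that involves three visible nodes at a time. Dominance holds exactly when no directed edge is missing, the quorums contain the required inputs, and any two quorums in a family share a latent node. One consequence is that the example of Refs.~\cite{Coord1,Coord2} reflects a general fact: tripartite sources followed by bipartite transformations can reproduce \emph{all} the data of \emph{any} causal structure, without being able to produce anything more.

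Our second main result, Theorem~\ref{th_exp}, is that equivalence is EXPTIME-complete. The exponential cost of the criterion is therefore unavoidable, and no complete invariant can be computed in polynomial time. This impossibility is unconditional, and it also holds for Observe\&Do without settings and for passive observation.

The data that witness a failure of dominance in Theorem~\ref{th_main} need not be quantum, and we do not obtain a classification of all pairs of quantum causal structures. Our third main result, Theorem~\ref{th_quantum}, does give the complete quantum answer when the dominating structure has only exogenous latent nodes. In particular, it says precisely when the exogenization rule of Ref.~\cite{Evans} is valid in quantum theory.

Our proofs build on several earlier ideas. We describe realizability through nonfanout inflations~\cite{Inflation,NSI,CWR}, and we construct theories by assigning probabilities to circuits, as was done for a particular example in Ref.~\cite{Coord2}. The main new step is Lemma~\ref{lemma_delegate}, which lets a third party enforce an arbitrary constraint between two others. It combines a Popescu--Rohrlich box~\cite{PR} with the idea of conditional disclosure of secrets~\cite{CDS}. Its closest precedent is the example of Coretti, H\"anggi and Wolf~\cite{CHW}, in which two bipartite marginals force the third to be nonlocal.

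The paper is organized as follows. Section~\ref{sec_prelim} defines the probing scheme and the dominance relation. Section~\ref{sec_links} introduces the combinatorial objects in terms of which we work, and Section~\ref{sec_main} proves the criterion. Section~\ref{sec_mdag} determines what remains of the mDAG and shows that it has no efficient replacement. Section~\ref{sec_examples} treats three and four visible nodes, and Section~\ref{sec_quantum} treats quantum latent nodes. Section~\ref{sec_conclusion} lists open problems. Three of the proofs are given in the appendices.

\section{Preliminaries}
\label{sec_prelim}

Following Ref.~\cite{AWS}, a \emph{pDAG} $\G$ is a finite directed acyclic graph whose nodes are divided into visible and latent ones. Whenever two pDAGs $\G$ and $\G'$ are compared, they have the same set $V$ of visible nodes, and primed symbols refer to $\G'$.

The \emph{full-SWIG} of $\G$~\cite{SWIG,AWS} replaces each $v\in V$ by a node $v^\flat$, which keeps the incoming edges, and an \emph{input} $v^\sharp$, which keeps the outgoing edges. Let $\past(v)$ be the set of strict ancestors of $v^\flat$ in the full-SWIG. It consists of latent nodes and inputs. We write $vw$ for a pair of distinct visible nodes, and put $\past(vw)=\past(v)\cap\past(w)$.

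The \emph{mDAG} of $\G$ has a \emph{directed edge} $u\to v$ whenever $u^\sharp\in\past(v)$. Its \emph{faces} are the singletons and the sets of visible nodes whose pasts have a latent node in common. One mDAG \emph{structurally dominates} another if it has all the directed edges and faces of the other.

\begin{definition}[Causal theory]
A \emph{device} has finitely many typed input and output ports and a finite set of outcomes. A \emph{circuit} is a finite acyclic wiring of occurrences of devices, in which each input port is wired to exactly one output port of the same type, and each output port to at most one input port. A \emph{causal theory} is a set of devices together with a probability distribution over the outcomes of every circuit, such that:
\begin{enumerate}[label=(T\arabic*),nosep]
\item isomorphic circuits have the same distribution;
\item deleting an occurrence that feeds no other occurrence yields the marginal distribution;
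\item a disjoint union of circuits has the product distribution.
\end{enumerate}
\end{definition}

These are the causal operational-probabilistic theories of Refs.~\cite{CDP,HLP}, presented by generators. Any such theory satisfies (T1)--(T3) when unwired systems are discarded. Conversely, the circuit fragments of a causal theory form the tests of an operational-probabilistic theory, in which (T2) expresses the uniqueness of the deterministic effect. We do not assume tomographic locality or finite dimension.

In the \emph{Set\&Observe\&Do} (SOD) probing scheme, the experimenter does three things at each $v\in V$: choose a setting $y_v$ on which the mechanism at $v$ may depend, record the outcome $a_v$, and feed a do-value $x_v$ to the children of $v$. The result is a \emph{table} $P(a|x,y)$, where all alphabets are finite and arbitrary.\footnote{In Ref.~\cite{AWS}, $a_v$ and $x_v$ have the same alphabet. This makes no difference to dominance, since one can add outcomes that never occur and do-values that behave like an existing one.} A setting is what a physicist calls a choice of measurement and what a statistician calls a soft intervention~\cite{Soft}. The Observe\&Do (O\&D) scheme is the case where each setting has a single value. Passive observation then reveals only $P(a|x=a)$.

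\begin{definition}[Realizability of a table]
A table is \emph{realizable} by $\G$ if one can choose a causal theory, a type for each edge leaving a latent node, and the following devices, with ports given by those edges:
\begin{itemize}[nosep]
\item a device with a single outcome for each latent node and each value of its input parents;
\item a device with outcome $a_v$ for each $v^\flat$, each value of its input parents and each $y_v$;
\end{itemize}
so that for all $x$ and $y$ the circuit described by the full-SWIG has the distribution $P(a|x,y)$.
\end{definition}

\begin{definition}[Dominance and equivalence]
$\G$ \emph{dominates} $\G'$, written $\G\succeq\G'$, if every SOD table realizable by $\G'$ is realizable by $\G$. The two are \emph{equivalent} if each dominates the other. The O\&D and observational versions of these relations are defined in the same way, from the data of the corresponding scheme.
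\end{definition}

The two realizations may use different theories. Thus $\G\succeq\G'$ means that no data produced by $\G'$ could ever refute $\G$ without an assumption about the underlying physics. We say that two tables are \emph{$\varepsilon$-close} if their total variation distance is at most $\varepsilon$ for every $(x,y)$.

Lastly, a \emph{context} for $\G$ and $\G'$ is a pDAG $\Hc$ whose visible nodes include $V$, whose other nodes are new, and for which the unions $\G\cup\Hc$ and $\G'\cup\Hc$ are acyclic.

\section{Link Structures and Arrays}
\label{sec_links}

The mDAG records whether two visible nodes have a latent common past. We will also need to know how that past breaks into pieces, and how the pieces belonging to different pairs meet.

\begin{definition}[Link structure]
A \emph{link} on $vw$ is a connected component $e$ of the subgraph induced on the latent nodes of $\past(vw)$, ignoring directions. Links on different pairs are regarded as distinct. We write $\In(e)$ for the set of inputs that are parents of nodes of $e$. A \emph{cell} consists of three links, on pairs $uv$, $vw$ and $uw$, that have a node in common. The \emph{link structure} of $\G$ consists of the directed edges of its mDAG, the set of links on each pair, the sets $\In(e)$, and the set of cells.
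\end{definition}

\begin{definition}[Overlaps and triangles]
An \emph{overlap} on $vw$ is a set $B\subseteq\past(vw)$ that contains, along with any latent node, all the parents and children of that node that lie in $\past(vw)$. The overlap $\past(vw)$ is called \emph{full}. A \emph{triangle} consists of three overlaps, on pairs $uv$, $vw$ and $uw$, such that no node belongs to exactly two of them.
\end{definition}

Both notions depend only on the link structure. An overlap amounts to a set of links on $vw$ and inputs in $\past(vw)$ that includes $\In(e)$ whenever it includes $e$. Three overlaps form a triangle when no input is in exactly two of them and no cell has exactly two of its links included.

Overlaps describe what two measurement devices can share when replicas of the devices of $\G$ are rewired into a new circuit. The next definition keeps only the relevant features of such a circuit.

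\begin{definition}[Arrays]
A \emph{copy} of type $v\in V$ consists of a setting for $v$ and a \emph{label} for each node of $\past(v)$. The label of an input is a do-value, and that of a latent node is a natural number. For copies $i$ and $j$, let $B_{ij}$ be the set of nodes to which both give the same label. We say that $i$ and $j$ \emph{share} these nodes. An \emph{array} is a finite family of copies such that, for $i\neq j$:
\begin{itemize}[nosep]
\item if $i$ and $j$ have different types, then $B_{ij}$ is an overlap;
\item if they have the same type, then $B_{ij}$ contains no latent node.
\end{itemize}
The \emph{standard array} for $(x,y)$ has one copy of each type, with do-values $x$, settings $y$, and all latent labels equal to $0$.
\end{definition}

The copies of an array that give one particular label to a latent node $\ell$ form an \emph{$\ell$-group}. A group has at most one copy of each type.

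\begin{definition}[Models]
A \emph{$\G$-model} assigns to every array of $\G$ a joint distribution of outcomes, one outcome for each copy, such that:
\begin{enumerate}[label=(M\arabic*),nosep]
\item it is invariant under reindexing the copies and renaming the labels of any latent node;
\item deleting a copy yields the marginal distribution;
\item two sets of copies that share no latent node have independent outcomes.
\end{enumerate}
The \emph{table} of the model is given by its distributions on the standard arrays.
\end{definition}

\begin{lemma}
\label{lemma_models}
A table is realizable by $\G$ if and only if it is the table of a $\G$-model.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_models}.
\end{proof}

For networks without intermediate latent nodes, this is the description of theory-independent correlations used in Ref.~\cite{CWR}. We will need one more observation.

\begin{lemma}
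\label{lemma_triangle}
The overlaps of any three copies of distinct types in an array form a triangle. Conversely, suppose that every input occurring in a past has at least three values, and let $(B,B_1,B_2)$ be a triangle on the pairs $vw$, $vp$, $pw$. Then any two copies of types $v$ and $w$ that share exactly $B$ can be joined by a copy of type $p$, with any setting, that shares exactly $B_1$ with the first and exactly $B_2$ with the second.
\end{lemma}
\begin{proof}
The first claim holds because equality of labels is transitive. For the second, give the new copy the labels of the first copy on $B_1$ and those of the second on $B_2$. This is consistent because $B_1\cap B_2\subseteq B$. Elsewhere, use labels that differ from both. A node in just one of $B_1$ and $B_2$ is not in $B$, so no further sharing is created.
\end{proof}

\section{Equivalence and Dominance under the Set\&Observe\&Do Probing Scheme}
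\label{sec_main}

To imitate $\G'$ by $\G$, we would like to decide, from what two copies share in $\G$, whether they should be treated as sharing a given link of $\G'$. They must be so treated if they share everything, and sharing must be transitive. These two demands generate the following families.

\begin{definition}[Quorums]
For each link $e'$ of $\G'$, the \emph{quorums} of $e'$ are overlaps of $\G$ on the same pair as $e'$. They are generated by two rules:
\begin{enumerate}[label=(Q\arabic*),nosep]
\item The full overlap is a quorum of $e'$.
\item Let $e'$, $e_1'$ and $e_2'$ form a cell of $\G'$, and let $(B,B_1,B_2)$ be a triangle of $\G$ on the corresponding pairs. If $B_1$ is a quorum of $e_1'$ and $B_2$ is a quorum of $e_2'$, then $B$ is a quorum of $e'$.
\end{enumerate}
A quorum has \emph{depth} at most $h$ if it has a derivation in which (Q2) is nested at most $h$ times.
\end{definition}

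\begin{definition}[Quorum criterion]
$\G$ satisfies the \emph{quorum criterion} for $\G'$ if:
\begin{enumerate}[label=(D\arabic*),nosep]
\item every directed edge of the mDAG of $\G'$ is a directed edge of the mDAG of $\G$;
\item every quorum of a link $e'$ contains $\In(e')$;
\item any two quorums of the same link, equal or not, have a latent node in common.
\end{enumerate}
\end{definition}

The name is borrowed from distributed computing, where quorums are sets that intersect pairwise.

As an example, let $\G'$ be the structure from the introduction in which an input $u^\sharp$ controls a device acting on the systems of Bob and Charlie. Let $\G$ have only a tripartite source $\lambda$, with $u^\sharp$ feeding Bob and Charlie directly. The overlap $\{\lambda\}$ on Bob and Charlie forms a triangle with the full overlaps on the other two pairs. It is therefore a quorum, and it violates (D2).

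The main task is to show that every quorum is forced by some table. For the next two lemmas, assume (D1) and let every input have three values.

The \emph{view} of a copy of type $v$ consists of its setting, its outcome, and its labels for the inputs in $\past'(v)$. By (D1), views are defined in arrays of $\G$ as well as of $\G'$. A \emph{constraint} on $vw$ is a set $C$ of allowed pairs of views. A $\G'$-model \emph{obeys $C$ on a link $e'$} on $vw$ if any two copies of types $v$ and $w$ that share $e'$ satisfy $C$ with certainty. For a $\G$-model $N$, let $\err_N(C,B)$ be the largest probability of violating $C$ among arrays of two copies, of types $v$ and $w$, that share exactly $B$.

An \emph{extension} $M^+$ of a $\G'$-model $M$ is a $\G'$-model whose settings and outcomes have additional components, and in which the old outcomes are distributed as in $M$ whatever the new settings are. It obeys every constraint that $M$ obeys. A $\G$-model $N^+$ with the alphabets of $M^+$ has a \emph{reduction} $N$, obtained by fixing the new settings at default values and forgetting the new outcomes. If the tables of $N^+$ and $M^+$ are $\varepsilon$-close, then so are those of $N$ and $M$.

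\begin{lemma}[Delegating a constraint]
\label{lemma_delegate}
Let $(e',e_1',e_2')$ be a cell of $\G'$ on the pairs $vw$, $vp$, $pw$, and let $M$ obey $C$ on $e'$. Then $M$ has an extension $M^+$, obeying constraints $C_1$ on $e_1'$ and $C_2$ on $e_2'$, with the following property. For every $\G$-model $N^+$ with the alphabets of $M^+$ and every triangle $(B,B_1,B_2)$ on these pairs, the reduction $N$ satisfies
\begin{equation}
\label{eq_delegate}
\err_N(C,B)\le 2\,\err_{N^+}(C_1,B_1)+2\,\err_{N^+}(C_2,B_2).
\end{equation}
\end{lemma}
\begin{proof}
We arrange for any violation of $C$ to disclose a new setting $z\in\{0,1\}$ of $p$ to $v$ and $w$. Let $\ell'$ be a node common to the three links, and let $F$ be the finite set of pairs of views that $C$ forbids. The types $v$, $w$ and $p$ receive new outcomes $b_v,b_w,b_p\in\{0,1\}^F$.

Given an array of $\G'$, first sample the old outcomes from $M$. Then, independently for each $\ell'$-group, draw a uniformly random $r\in\{0,1\}^F$. Let $z$ be the new setting of the copy of $p$ in the group, or $0$ if there is none. The members of the group output $b_p=r$ and, for $(\alpha,\beta)\in F$,
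\begin{align}
b_v(\alpha,\beta)&=r(\alpha,\beta) &&\text{if the old view of $v$ is $\alpha$},\label{eq_C1}\\
b_w(\alpha,\beta)&=r(\alpha,\beta)\oplus z &&\text{if the old view of $w$ is $\beta$}.\label{eq_C2}
\end{align}
All other entries are $0$.

Properties (M1) and (M3) are clear, and so is (M2) unless the deleted copy has type $p$. For that case, note that copies of $v$ and $w$ in the same group share $e'$, so their old views never form a pair in $F$. Hence Eqs.~\eqref{eq_C1} and~\eqref{eq_C2} never use the same entry of $r$. Given the old outcomes, the joint distribution of $b_v$ and $b_w$ therefore does not depend on $z$, which proves (M2). So $M^+$ is an extension of $M$. Let $C_1$ and $C_2$ be Eqs.~\eqref{eq_C1} and~\eqref{eq_C2} with $b_p$ written in place of $r$. Then $M^+$ obeys them on $e_1'$ and $e_2'$.

Now take two copies of $v$ and $w$ in $\G$ that share exactly $B$, with outcomes distributed according to $N^+$. For $d\in\{0,1\}$, let $E_d$ be the event that their old views form a pair $(\alpha,\beta)\in F$ and that $b_v(\alpha,\beta)\oplus b_w(\alpha,\beta)=d$. Using Lemma~\ref{lemma_triangle}, add a copy of $p$ with overlaps $B_1$ and $B_2$ and with $z=1-d$. By (M2) this does not change the probability of $E_d$. In the enlarged array, $E_d$ implies that $C_1$ or $C_2$ is violated. Thus $\Pr[E_d]\le\err_{N^+}(C_1,B_1)+\err_{N^+}(C_2,B_2)$, and summing over $d$ gives Eq.~\eqref{eq_delegate}.
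\end{proof}

Since $C$ was arbitrary, the new constraints can be delegated in their turn.

\begin{lemma}
\label{lemma_force}
Let $M$ obey $C$ on $e'$, and let $B$ be a quorum of $e'$ of depth at most $h$. Then $M$ has an extension $M^+$ such that, for every $\varepsilon\geq0$ and every $\G$-model whose table is $\varepsilon$-close to that of $M^+$, the reduction $N$ satisfies $\err_N(C,B)\le4^h\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on $h$. If $B$ is full, take $M^+=M$. Two copies that share $B$ are, after renaming labels, part of a standard array, and $C$ holds with certainty in the table of $M$.

Otherwise $B$ comes by (Q2) from quorums $B_1$ and $B_2$ of depth at most $h-1$. Lemma~\ref{lemma_delegate} gives an extension $M_1$ of $M$ and constraints $C_1$ and $C_2$. Apply the induction hypothesis to $(M_1,C_1,B_1)$ to obtain $M_2$, and then to $(M_2,C_2,B_2)$ to obtain $M^+$.

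Given a $\G$-model whose table is $\varepsilon$-close to that of $M^+$, let $N_2$, $N_1$ and $N$ be its successive reductions. Then $\err_{N_1}(C_2,B_2)\le\err_{N_2}(C_2,B_2)\le4^{h-1}\varepsilon$. The table of $N_2$ is $\varepsilon$-close to that of $M_2$, so also $\err_{N_1}(C_1,B_1)\le4^{h-1}\varepsilon$. Eq.~\eqref{eq_delegate} completes the induction.
\end{proof}

We can now prove the classification.

\begin{theorem}
\label{th_main}
For any two pDAGs $\G$ and $\G'$ with the same visible nodes, the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\G\succeq\G'$;
\item $\G\cup\Hc$ O\&D-dominates $\G'\cup\Hc$ for every context $\Hc$;
\item $\G$ satisfies the quorum criterion for $\G'$.
\end{enumerate}
If they fail, then $\G'$ realizes a table at positive distance from the set of tables realizable by $\G$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma_models} we may work with models throughout.

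\emph{(iii) implies (i).} We convert each array of $\G$ into an array of $\G'$. Keep the types, settings and input labels, as (D1) allows. Fix a latent node $\ell'$ of $\G'$, and consider the copies whose types have $\ell'$ in their past. Write $i\sim j$ if $i=j$, or if their types $v$ and $w$ differ and $B_{ij}$ is a quorum of the link on $vw$ that contains $\ell'$.

This relation is transitive. To see this, let $i\sim j\sim k$ be distinct copies. If $i$ and $k$ had the same type, $B_{ij}$ and $B_{jk}$ would be quorums of the same link. By (D3), $i$ and $k$ would then share a latent node, which is not allowed. So the three types are distinct. The three links containing $\ell'$ form a cell, and the three overlaps form a triangle, so (Q2) gives $i\sim k$.

Label $\ell'$ by the equivalence classes of $\sim$, and do this for every $\ell'$. Distinct copies of one type now share no latent node. Copies of different types share a union of links, and by (D2) they share the inputs of those links. The result is thus an array of $\G'$.

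Up to renaming labels, the conversion respects the symmetries in (M1) and commutes with deleting copies. Copies that shared no latent node still share none, because every quorum contains a latent node by (D3). Standard arrays go to standard arrays by (Q1). Composing any $\G'$-model with the conversion therefore gives a $\G$-model with the same table.

\emph{(iii) implies (ii).} Every link of $\G\cup\Hc$ is a link of $\G$ or of $\Hc$, and likewise for $\G'\cup\Hc$. So the same conversion works in the presence of $\Hc$, if we leave the labels of its latent nodes unchanged.

\emph{(ii) implies (i).} Let $\Hc$ give each $v\in V$ a new visible parent with no other neighbours, and use the do-value of that parent as the setting $y_v$.

\emph{(i) implies (iii).} For each way in which the criterion can fail, we exhibit a table of $\G'$ and bound from below the $\varepsilon$ for which a $\G$-model can be $\varepsilon$-close to it.

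Suppose that (D1) fails for the edge $u\to v$. Then $\G'$ realizes $a_v=x_u$ with $x_u$ binary. In a $\G$-model the distribution of $a_v$ does not depend on $x_u$, so $\varepsilon\ge1/2$. From now on assume (D1), and let $h$ bound the depth of all quorums.

Suppose that (D2) fails, so that some quorum $B$ of $e'$ omits an input $u^\sharp\in\In(e')$. Let $M$ have trivial settings and outcomes, and let $C$ say that the two labels of $u^\sharp$ are equal. Then $M$ obeys $C$ on $e'$, while $\err_N(C,B)=1$ for every $N$. For the table supplied by Lemma~\ref{lemma_force}, we get $\varepsilon\ge4^{-h}$.

Suppose that (D3) fails for the quorums $B$ and $\tilde B$ of a link $e'$ on $vw$. Choose $\ell'\in e'$. Let $M$ draw an independent uniform bit for each $\ell'$-group, to be output by its copies of $v$ and $w$, and let $C$ say that the outcomes agree. Apply Lemma~\ref{lemma_force} for $B$ and then for $\tilde B$. Any $\G$-model that is $\varepsilon$-close to the resulting table has a reduction $N$ for which both $\err_N(C,B)$ and $\err_N(C,\tilde B)$ are at most $4^h\varepsilon$.

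Take a copy $i$ of $v$ and copies $j,k$ of $w$ with $B_{ij}=B$ and $B_{ik}=\tilde B$, using distinct fresh latent labels everywhere else. Then $j$ and $k$ share no latent node, so this is an array. Their outcomes differ with probability at most $2\cdot4^h\varepsilon$, by comparison with $i$. But these outcomes are independent and each is within $\varepsilon$ of uniform, so they differ with probability at least $\frac12-2\varepsilon^2$. Hence $\varepsilon\ge4^{-h}/8$.
\end{proof}

\section{What Remains of the mDAG}
\label{sec_mdag}

Every link structure has a \emph{canonical pDAG}. Start from its directed edges. For each link $e$ on $vw$, add a latent node with children $v$ and $w$ whose visible parents are given by $\In(e)$. For each cell, add an exogenous latent node whose children are the nodes of its three links. In this pDAG, a component of the latent part of $\past(vw)$ consists of the node of one link on $vw$ and the nodes of the cells containing that link. So it has the link structure that we started from.

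\begin{proposition}
\label{prop_canonical}
pDAGs with the same link structure are equivalent. In particular, every pDAG is equivalent to one with two layers of latent nodes, none of which lies in the past of more than three visible nodes.
\end{proposition}
\begin{proof}
Since $\G\succeq\G$, the quorum criterion holds for the pair $(\G,\G)$. The criterion depends only on the two link structures.
\end{proof}

For example, take an intermediate node with a latent parent and three visible children. It can be replaced by three nodes with the same parents, one for each pair of children. The analogous question for quantum theory is posed as a challenge in Section~VI of Ref.~\cite{CentenoWolfe}, and we see that no theory-independent argument can separate the two structures. We also see that the theory-independent need for $N$-partite sources, proved in Ref.~\cite{CWR}, depends on the sources feeding the parties directly.

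\begin{proposition}
\label{prop_skeleton}
If $\G\succeq\G'$, then the mDAG of $\G$ contains all the directed edges and all the faces of size at most three of the mDAG of $\G'$. Conversely, any two mDAGs with the same directed edges and the same faces of size at most three are the mDAGs of two equivalent pDAGs.
\end{proposition}
\begin{proof}
Directed edges are covered by (D1), and faces of size two by (Q1) and (D3). Suppose that $\{u,v,w\}$ is a face for $\G'$ but not for $\G$. Then only inputs lie in all three pasts in $\G$. So the set of all inputs in $\past(vw)$ forms a triangle with the full overlaps on $uv$ and $uw$. It is thus a quorum with no latent node, contrary to (D3).

For the converse, build a pDAG from an mDAG as follows. Keep the directed edges. Give each face of size two a latent node pointing to its two elements. Give each larger face a latent node pointing to the latent nodes of the pairs inside it. This pDAG has the given mDAG. Its link structure has one link, without inputs, for each face of size two, and one cell for each face of size three.
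\end{proof}

Let $\Sc$ be the pDAG that consists of a single latent parent of all the visible nodes, of which there are at least two. It realizes every non-signalling table $P(a|y)$: to obtain a model, give each group the appropriate marginal of $P$, independently. It turns out that one classical distribution tests for all of this power.

\begin{proposition}
\label{prop_coordination}
Let $\G$ be a pDAG whose visible nodes have no children. Then $\G$ is equivalent to $\Sc$ if and only if it realizes a uniformly random bit shared by all the visible nodes. Consequently, for such $\G$, observational, O\&D and SOD equivalence to $\Sc$ coincide.
\end{proposition}
\begin{proof}
The ``only if'' side is immediate. For the ``if'' side, note that no past contains an input, so (D1) and (D2) are vacuous. We have $\Sc\succeq\G$, because in that comparison every quorum is the single latent node of $\Sc$.

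Now let $N$ be a $\G$-model of the shared bit. Two copies whose overlap is a quorum of a link of $\Sc$ have equal outcomes with certainty. Indeed, this holds for full overlaps, and it is preserved by (Q2) because of Lemma~\ref{lemma_triangle}. If (D3) failed, the array of three copies at the end of the proof of Theorem~\ref{th_main} would contain two independent uniform bits that always agree. Hence $\G\succeq\Sc$.
\end{proof}

In classical and quantum theory, a shared random bit requires a common ancestor~\cite{SteudelAy,Coord1}, and this is easy to check. Without a choice of theory, the same question is as hard as the general dominance problem.

\begin{theorem}
\label{th_exp}
Deciding dominance of two pDAGs is EXPTIME-complete, and so is deciding equivalence. Hardness holds already for the question whether a pDAG with five visible nodes, none of which has children, is equivalent to $\Sc$. It therefore holds for O\&D equivalence and for observational equivalence as well.
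\end{theorem}
\begin{proof}
A pDAG with $m$ nodes has at most $2^m$ overlaps on each pair. So the quorums can be generated, and the criterion checked, in time exponential in the size of $\G$ and polynomial in the size of $\G'$. Hardness is proved in Appendix~\ref{app_exp}, and the last sentence then follows from Proposition~\ref{prop_coordination}.
\end{proof}

The time hierarchy theorem gives $\mathrm{P}\neq\mathrm{EXPTIME}$. Hence, for each of these three probing schemes, no polynomial-time algorithm can assign descriptions to pDAGs so that two descriptions are equal exactly when the pDAGs are equivalent.

\section{The Dominance Order for Three or Four Visible Nodes}
\label{sec_examples}

There are $72$ mDAGs on three nodes consistent with the temporal ordering $(a,b,c)$~\cite{AWS}. Call a pDAG consistent with this ordering \emph{controlled} if one of its cells includes a link $e$ on $bc$ with $a^\sharp\in\In(e)$.

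\begin{proposition}
\label{prop_three}
For pDAGs on $(a,b,c)$, we have $\G\succeq\G'$ if and only if the mDAG of $\G$ structurally dominates that of $\G'$, and $\G$ is controlled whenever $\G'$ is. There are exactly $74$ equivalence classes.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop_skeleton} we may assume structural dominance. A link of $\G'$ that is in no cell has only the full quorum, which satisfies (D2) and (D3).

If $\G'$ has a cell, then the set $T$ of nodes in all three pasts in $\G$ is nonempty, and it consists of latent nodes. By induction every quorum contains $T$, which gives (D3). Only links on $bc$ can have an input. The smallest overlap on $bc$ that contains $T$ forms a triangle with two full overlaps, so it is the least quorum of every link on $bc$ that lies in a cell. It contains $a^\sharp$ exactly when $\G$ is controlled. This settles (D2).

Finally, being controlled requires the face $\{a,b,c\}$ and the edges $a\to b$ and $a\to c$. Two mDAGs have these, and each of them splits into two classes.
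\end{proof}

The two extra classes show that the settings matter. If $a$ has no setting, a classical source can sample the outcome of $a$ and then sample the responses of $b$ and $c$ conditionally on it. So the extra classes disappear under O\&D probing in the empty context, where the quorum criterion is sufficient but not necessary.

With one more visible node, the classification is no longer finite.

\begin{proposition}
There is an infinite strictly increasing chain of pDAGs on four visible nodes, all with the same mDAG.
\end{proposition}
\begin{proof}
Let $V=\mathbb{Z}_4$. Let $\G_n$ be the canonical pDAG with no directed edges, links $f_j$ on $\{j+1,j+2\}$ for $0\le j\le n$, links $g_j$ on $\{j,j+2\}$ for $1\le j\le n$, and cells $(f_{j-1},f_j,g_j)$. For $n\geq4$ its faces are all the sets of size at most three. Since $\G_n$ is a subgraph of $\G_{n+1}$, we have $\G_{n+1}\succeq\G_n$.

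Now take $\G=\G_n$ and $\G'=\G_{n+1}$, and put $B_k=\{f_j: k\le j\le n,\ j\equiv k \pmod 4\}$. The overlap $B_0$ is full. The overlaps $B_{k-1}$ and $B_k$ form a triangle with the full overlap on $\{k,k+2\}$. By induction, $B_k$ is a quorum of $f_k'$ for all $k\le n+1$. But $B_{n+1}$ is empty, so (D3) fails.
\end{proof}

\section{Quantum Latent Nodes and Exogenized pDAGs}
\label{sec_quantum}

We now suppose that $\G$ is \emph{exogenized}, meaning that its latent nodes have no parents. Most networks studied in the literature on nonlocality are of this kind. Here the quantum question has the same answer as the theory-independent one, and every failure of dominance can be exhibited with qubits.

For a latent node $\ell$ of $\G'$, let $\Out(\ell)=\{v:\ell\in\past'(v)\}$. A \emph{cluster} is a connected component $\Gamma$ of the subgraph induced on the latent nodes with $|\Out(\ell)|\ge2$. Let $\Out(\Gamma)$ be the union of the sets $\Out(\ell)$ for $\ell\in\Gamma$, and let $\In(\Gamma)$ be the set of inputs that are parents of nodes of $\Gamma$.

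\begin{theorem}
\label{th_quantum}
Let $\G$ be exogenized and let $\G'$ be arbitrary. The following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item every table that $\G'$ realizes in finite-dimensional quantum theory is realized by $\G$ in that theory;
\item every such table is realized by $\G$ in some causal theory;
\item $\G\succeq\G'$;
\item (D1) holds and, for every cluster $\Gamma$ of $\G'$, the set $\Out(\Gamma)$ is a face of the mDAG of $\G$, and $\In(\Gamma)\subseteq\past(p)$ for every $p\in\Out(\Gamma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (iv). For each cluster $\Gamma$, choose a latent node $\lambda_\Gamma$ of $\G$ that is a parent of every node in $\Out(\Gamma)$. The three links of a cell of $\G'$ lie in one cluster. By induction, every quorum of a link in $\Gamma$ therefore contains $\lambda_\Gamma$ and $\In(\Gamma)$. This gives (iii).

To obtain (i), note that no latent node outside a cluster feeds into it. The source $\lambda_\Gamma$ can thus run the whole circuit of $\Gamma$, once for each value of $\In(\Gamma)$, and distribute all the resulting systems. Each recipient knows the true value and keeps the corresponding system. A latent node in the past of only one visible node is absorbed into the measurement at that node.

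Both (i) and (iii) imply (ii). That (ii) implies (iv) is proved in Appendix~\ref{app_quantum}.
\end{proof}

The trick of sending one system for each classical value appears in Ref.~\cite{CentenoWolfe}, among several sufficient conditions for exogenizing a quantum node. Theorem~\ref{th_quantum} supplies the exact condition. Under SOD probing, exogenization preserves the quantum tables of a pDAG if and only if, for every cluster, a single latent node and all the inputs of the cluster are already in the past of every visible node that the cluster serves. If both pDAGs are exogenized, condition (iv) is structural dominance, so the classical order of Ref.~\cite{AWS} is recovered.

\section{Conclusion}
\label{sec_conclusion}

Although realizability in a general causal theory involves arbitrarily large inflations, we have found that the comparison of two causal structures is governed by arrays of three copies. The reason is that a third party with a free setting can enforce any constraint between two others. This yields a complete and decidable classification, which is unrelated to the large faces of the mDAG and which admits no efficiently computable complete invariant.

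Several questions remain open. The first is the quantum dominance order when both structures have intermediate latent nodes. It differs from the order found here, since quantum coordination requires a common cause~\cite{Coord1}, and teleportation can remove intermediate operations~\cite{Dolev}. A related question is whether the separating tables of Theorem~\ref{th_main} can always be chosen to be quantum, as they can in Theorem~\ref{th_quantum}.

The second concerns O\&D dominance in the empty context. We have a sufficient criterion for it, and we know that it is EXPTIME-hard, but we do not know whether it is decidable.

Finally, dominance is easy to decide for three visible nodes and EXPTIME-complete for five. Its complexity for four is open.

\begin{thebibliography}{99}
\small
\bibitem{AWS} M.~M. Ansanelli, E.~Wolfe, and R.~W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.
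\bibitem{Evans} R.~J. Evans. Graphs for margins of Bayesian networks. \emph{Scand. J. Stat.}, 43:625--648, 2016.
\bibitem{WoodSpekkens} C.~J. Wood and R.~W. Spekkens. The lesson of causal discovery algorithms for quantum correlations: causal explanations of Bell-inequality violations require fine-tuning. \emph{New J. Phys.}, 17:033002, 2015.
\bibitem{HLP} J.~Henson, R.~Lal, and M.~F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.}, 16:113043, 2014.
\bibitem{QuantumInflation} E.~Wolfe, A.~Pozas-Kerstjens, M.~Grinberg, D.~Rosset, A.~Ac\'in, and M.~Navascu\'es. Quantum inflation: a general approach to quantum causal compatibility. \emph{Phys. Rev. X}, 11:021043, 2021.
\bibitem{CentenoWolfe} D.~Centeno and E.~Wolfe. Distinguishing quantum causal scenarios with indistinguishable classical analogs: the significance of intermediate latents. arXiv:2412.10238, 2024.
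\bibitem{Coord1} D.~Centeno, A.~Coquet, M.~Ciudad Ala\~n\'on, L.~Tendick, M.-O. Renou, and E.~Wolfe. Coordination requires a common cause in quantum theory. arXiv:2605.03120, 2026.
\bibitem{Coord2} D.~Centeno, A.~Coquet, M.~Ciudad Ala\~n\'on, L.~Tendick, M.-O. Renou, and E.~Wolfe. A missing causal principle: coordination. arXiv:2605.03132, 2026.
\bibitem{Inflation} E.~Wolfe, R.~W. Spekkens, and T.~Fritz. The inflation technique for causal inference with latent variables. \emph{J. Causal Inference}, 7(2), 2019.
\bibitem{NSI} N.~Gisin et al. Constraints on nonlocality in networks from no-signaling and independence. \emph{Nat. Commun.}, 11:2378, 2020.
\bibitem{CWR} X.~Coiteux-Roy, E.~Wolfe, and M.-O. Renou. Any physical theory of nature must be boundlessly multipartite nonlocal. \emph{Phys. Rev. A}, 104:052207, 2021.
\bibitem{PR} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Found. Phys.}, 24:379--385, 1994.
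\bibitem{CDS} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60:592--629, 2000.
\bibitem{CHW} S.~Coretti, E.~H\"anggi, and S.~Wolf. Nonlocality is transitive. \emph{Phys. Rev. Lett.}, 107:100402, 2011.
\bibitem{SWIG} T.~S. Richardson and J.~M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.
\bibitem{CDP} G.~Chiribella, G.~M. D'Ariano, and P.~Perinotti. Probabilistic theories with purification. \emph{Phys. Rev. A}, 81:062348, 2010.
\bibitem{Soft} F.~Eberhardt and R.~Scheines. Interventions and causal inference. \emph{Philos. Sci.}, 74:981--995, 2007.
\bibitem{SteudelAy} B.~Steudel and N.~Ay. Information-theoretic inference of common ancestors. \emph{Entropy}, 17:2304--2327, 2015.
\bibitem{Dolev} K.~Dolev. Constraining the doability of relativistic quantum tasks. arXiv:1909.05403, 2019.
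\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28:114--133, 1981.
\bibitem{Toner} B.~Toner. Monogamy of non-local quantum correlations. \emph{Proc. R. Soc. A}, 465:59--69, 2009.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lemma_models}}
\label{app_models}

For the ``only if'' side, fix a realization and an array. We build a circuit with one occurrence of a visible device for each copy, and one occurrence of a latent device for each group. The members of an $\ell$-group agree on all the parents of $\ell$, because their shared sets are overlaps. So the group determines which device for $\ell$ is used, and which occurrences feed it.

No output port is used twice. Indeed, a group has at most one copy of each type, which deals with edges $\ell\to v^\flat$. For an edge $\ell\to\ell_2$ to a latent node, all the members of an $\ell$-group that have $\ell_2$ in their past lie in a single $\ell_2$-group.

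Assign to the array the distribution of this circuit. Then (M1) and (M3) follow from (T1) and (T3). To obtain (M2), use (T2) to delete a visible occurrence, and then any latent occurrences that are no longer needed. The circuit of a standard array is that of $\G$ without the latent nodes that lie in no past, and these can be deleted by (T2) as well. So the model has the given table.

For the ``if'' side, fix a model. Introduce a different type for each edge leaving a latent node, and a different formal device for each of the devices required by the definition of realizability. We must assign a distribution to every circuit made from these.

Call an occurrence $i$ of a device for $v^\flat$ \emph{regular} if two conditions hold. First, its ancestors include exactly one occurrence for each latent node in $\past(v)$. Second, among $i$ and its ancestors, all devices that depend on a given input use the same value of it. A regular occurrence defines a copy of type $v$, whose labels are these values and the serial numbers of these occurrences.

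The regular occurrences form an array. To see this, suppose that $i$ and $j$ have the same occurrence $o$ of $\ell$ as an ancestor. They then agree on the parents of $\ell$. Let $\ell_2$ be a latent child of $\ell$ that lies in both pasts. By regularity, the occurrences of $\ell_2$ above $i$ and above $j$ are both fed by $o$. Since $o$ has just one port of the type $\ell\to\ell_2$, they coincide. Thus $B_{ij}$ is an overlap if the types differ. If both have type $v$, the same argument along a directed path from $\ell$ to $v^\flat$ shows that $i=j$.

Distribute the outcomes of the regular occurrences according to the model, and give every other occurrence a fixed outcome. Regularity depends only on the ancestors of an occurrence, so (T1)--(T3) follow from (M1)--(M3). In the circuit of $\G$ itself, the visible occurrences are all regular and form a standard array. Hence this theory realizes the table of the model. \qed

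\section{Proof of the Hardness Part of Theorem~\ref{th_exp}}
\label{app_exp}

We reduce from the following problem. \emph{Facts} are strings of $n$ bits. A Boolean circuit specifies which triples $\rho=(\alpha,\beta,\gamma)$ of facts are \emph{rules}, and a rule allows $\gamma$ to be derived from $\alpha$ and $\beta$. Given an axiom $\alpha_0$ and a target $\tau$, is $\tau$ derivable? This problem is EXPTIME-hard because alternating polynomial space equals exponential time~\cite{CKS}. The facts are the configurations of an alternating machine with branching at most two, the rules propagate acceptance backwards, the axiom is the unique accepting configuration, and the target is the initial one.

We construct, in polynomial time, a pDAG $\G$ for which $\G\succeq\Sc$ fails exactly when $\tau$ is derivable. This suffices, because EXPTIME is closed under complement and $\Sc\succeq\G$ will hold automatically.

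\subsection*{Making the rules symmetric}

Rule (Q2) can be applied in any direction, so we first put the problem in a symmetric form. Identify each rule with an integer below $2^{3n}$. The \emph{points} are five symbols $t_0,t_1,t_2,o_0,o_2$ and the pairs $(s,j)$, where $s$ is a fact or a rule and $0\le j<6\cdot2^{3n}$. The \emph{colour} of a symbol is its subscript, and that of $(s,j)$ is $j$. Colours and subscripts are read modulo $3$. The \emph{lines} are the following triples of points:
\begin{align}
&\{t_0,t_1,o_2\},\quad\{o_0,t_1,t_2\},\quad\{o_0,(\alpha_0,1),o_2\};\label{eq_lines1}\\
&\{(s,j),(s,j+1),t_{j+2}\}&&\text{for all $s$ and $j+1<6\cdot2^{3n}$};\label{eq_lines2}\\
&\{(\alpha,6\rho),(\beta,6\rho+4),(\rho,2)\},\quad\{(\rho,0),(\rho,4),(\gamma,6\rho+2)\}&&\text{for all rules $\rho=(\alpha,\beta,\gamma)$}.\label{eq_lines3}
\end{align}
Each line has one point of each colour. Two lines share at most one point. This is immediate for Eqs.~\eqref{eq_lines1} and~\eqref{eq_lines2}, while the lines in Eq.~\eqref{eq_lines3} are pairwise disjoint and use only even indices. The line through two given points, if there is one, can be computed in polynomial time.

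Let $Z$ be the smallest set that contains $t_0,t_1,t_2$ and contains every line that it meets in two points. Then $Z$ consists of the five symbols and all the points $(s,j)$ for which $s$ is a derivable fact or a rule with derivable premises. Indeed, these points are generated by induction on derivations, and no line has exactly two points among them. So $\tau$ is derivable if and only if $\pi^*=(\tau,0)$ lies in $Z$.

Write the points as strings of $m$ bits that begin with $0$, and let $W=\{1,\dots,m\}\times\{0,1\}$. Put
\[
\code(\pi)=\{(k,\pi_k):1\le k\le m\}\quad\text{for }\pi\ne\pi^*,\qquad \code(\pi^*)=\emptyset .
\]
Every nonempty code contains $(1,0)$. For points $\pi',\pi''\neq\pi^*$ of colours $i+1$ and $i+2$, let $\phi_i(\pi',\pi'')$ be the third point of their line, or $t_i$ if there is no such line. A code supplies both the bits of a point and their negations. By De Morgan's laws, we can therefore build a polynomial-size circuit $F_i$ of binary AND and OR gates, mapping two subsets of $W$ to a subset of $W$, such that
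\[
F_i\big(\code(\pi'),\code(\pi'')\big)=\code\big(\phi_i(\pi',\pi'')\big).
\]
The map $F_i$ is monotone.

\subsection*{The pDAG}

We take $\G$ to be the canonical pDAG of a link structure without directed edges on $V=\{v_0,v_1,v_2,p,q\}$. Let $S_i=\{v_{i+1},v_{i+2}\}$ and $R_i=\{p,v_{i+1}\}$. Each of these six pairs has one \emph{main link} for every element of $W$. The pairs $S_i$ also have auxiliary links, introduced below. Each pair containing $q$ has a single link. The \emph{main part} of an overlap is its set of main links, regarded as a subset of $W$. The ten triples of visible nodes have the following cells.
\begin{enumerate}[label=(\alph*)]
\item On $S_i\cup\{q\}$, each main link in $\code(t_i)$ forms a cell with the two links at $q$.
\item On $R_i\cup\{q\}$, each main link forms a cell with the two links at $q$.
\item On $S_i\cup\{p\}$, whose pairs are $S_i$, $R_i$ and $R_{i+1}$, the cells are $(\kappa,\kappa,\kappa')$ for all $\kappa,\kappa'\in W$.
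\item On $\{v_0,v_1,v_2\}$, the cells are chosen so that $A_0,A_1,A_2\subseteq W$ are the main parts of some triangle if and only if, for each $i$,
\begin{equation}
\label{eq_star}
A_i\supseteq F_i(A_{i+1},A_{i+2})\quad\text{whenever $A_{i+1}$ and $A_{i+2}$ are both nonempty.}
\end{equation}
\end{enumerate}

To achieve (d), we first express Eq.~\eqref{eq_star} by clauses of the form $\xi\wedge\eta\Rightarrow\zeta$. There is a Boolean variable for each main link on each $S_i$, and one for each wire of each circuit $F_i$. The clauses are:
\begin{itemize}[nosep]
\item $\kappa\wedge\kappa'\Rightarrow\zeta$, where $\zeta$ is the input wire of $F_i$ that reads a main link $\kappa$ on one of $S_{i+1}$ and $S_{i+2}$, and $\kappa'$ is any main link on the other;
\item $\xi\wedge\eta\Rightarrow\zeta$ for an AND gate with inputs $\xi,\eta$ and output $\zeta$;
\item $\xi\wedge\xi\Rightarrow\zeta$ and $\eta\wedge\eta\Rightarrow\zeta$ for an OR gate;
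\item $\xi\wedge\xi\Rightarrow\kappa$, where $\xi$ is the output wire of $F_i$ for the main link $\kappa$ on $S_i$.
\end{itemize}
An assignment to the main links extends to a solution of these clauses exactly when Eq.~\eqref{eq_star} holds, as one sees by giving the wires their least possible values.

A main link represents its own variable. Represent each wire by three auxiliary links, one on each $S_i$. For each clause $\xi\wedge\eta\Rightarrow\zeta$, we can choose representatives of $\xi$ and $\eta$ on two different pairs, say $S_i$ and $S_j$. Let $S_k$ be the remaining pair. Add three new auxiliary links $d_0,d_1,d_2$ on $S_0,S_1,S_2$, and the cells
\[
(\xi,\eta,d_k),\qquad(\xi,d_j,d_k),\qquad(d_i,d_j,d_k).
\]
Also let each representative of $\zeta$ form a cell with the links $d$ on the other two pairs.

Given a solution of the clauses, include all representatives of true variables, and the links $d$ of all clauses whose premises are true. No cell then has exactly two links included, so this is a triangle. Conversely, given a triangle, call a variable true if all its representatives are included. If $\xi$ and $\eta$ are true, the cells force $d_k$, then $d_j$, then $d_i$, and then every representative of $\zeta$. So we obtain a solution. This establishes (d).

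\subsection*{The quorums}

The pDAG $\Sc$ has one link on each pair and one cell on each triple, so we may speak of the quorums on a pair. Only (D3) is in question.

Suppose that $\pi^*\notin Z$. We claim that every quorum on $S_i$ or $R_i$ includes $\code(\pi)$ for some $\pi\in Z$ of colour $i$, and that every quorum on a pair containing $q$ is full. This is true of full overlaps. We check that (Q2) preserves it on each kind of triple.

In (a) and (b), the two links at $q$ force $\code(t_i)$. Conversely, the link $(1,0)$ and either link at $q$ force the other link at $q$. In (c), if the overlap on $R_{i+1}$ is nonempty, then those on $S_i$ and $R_i$ have the same main part. If the latter two both contain $(1,0)$, then the overlap on $R_{i+1}$ is full. In (d), suppose that two overlaps include the codes of $\pi',\pi''\in Z$. By Eq.~\eqref{eq_star} and monotonicity, the third includes the code of $\phi_i(\pi',\pi'')$, which is a point of $Z$.

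This proves the claim. All the quorums on $S_i$ or $R_i$ therefore contain the link $(1,0)$, and (D3) holds.

Suppose instead that $\pi^*\in Z$. Call a point $\pi$ of colour $i$ \emph{reached} if $\code(\pi)$ is a quorum on $R_i$. By (c), any overlap on $S_i$ forms a triangle with its main part on $R_i$ and the full overlap on $R_{i+1}$. So if some overlap on $S_i$ with main part $\code(\pi)$ is a quorum, then $\pi$ is reached. And if $\pi$ is reached, then every such overlap is a quorum.

By (a), the points $t_i$ are reached. Suppose that two points of a line, both different from $\pi^*$, are reached. The three codes of that line satisfy Eq.~\eqref{eq_star}, because two points lie on at most one line. By (d), the third point is reached as well. Generating $Z$ up to the first appearance of $\pi^*$, we conclude that $\pi^*$ is reached. The empty overlap is then a quorum on $R_0$, and (D3) fails. \qed

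\section{Proof that (ii) Implies (iv) in Theorem~\ref{th_quantum}}
\label{app_quantum}

Assume (ii). Condition (D1) follows from the classical table $a_v=x_u$, as in Theorem~\ref{th_main}. For the remaining conditions we use entanglement swapping together with the monogamy of CHSH correlations~\cite{Toner}. Monogamy is also the tool behind the examples of Refs.~\cite{QuantumInflation,CentenoWolfe}.

Fix a cluster $\Gamma$. Since $\G$ is exogenized, every family of copies of distinct types is an array of $\G$. A \emph{$p$-array} has one copy of each type, and each of its other copies has full overlap with the copy of $p$. Throughout this appendix, all settings are chosen uniformly and independently at random.

In a quantum realization of $\G'$, a \emph{record} at $\ell\in\Gamma$ is a classical bit, available at $\ell$, that is sent to every node of $\Out(\ell)$ and reported as part of its outcome.

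\begin{lemma}
\label{lemma_lock}
Consider a quantum realization of $\G'$ with a record at $\ell\in\Gamma$, and let $p\in\Out(\Gamma)$ and $\delta>0$. One can add systems, settings and outcomes, without changing the existing statistics, so that the following holds. In every $\G$-model with the new table, and in every $p$-array, all reports of the record agree with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Note first that the conclusion survives later additions of the same kind. Indeed, fixing the later settings and forgetting the later outcomes gives a $\G$-model with the earlier table.

Let $\ell=\ell_0,\dots,\ell_k$ be a shortest undirected path in $\Gamma$ with $p\in\Out(\ell_k)$. We use induction on $k$. If $k=0$, then $p$ and any other reporting node form part of a standard array, so every report agrees with that of $p$.

Let $k\ge1$, so that $p\notin\Out(\ell_j)$ for $j<k$. Along each edge of the path, the parent creates $n$ maximally entangled pairs of qubits and sends one half of each to the child. Each of $\ell_1,\dots,\ell_{k-1}$ performs $n$ Bell measurements to swap the entanglement. The bits of its results become new records, which we call \emph{keys}. The node $\ell_k$ forwards its qubits to $p$. Thus $\ell$ and $p$ hold $n$ maximally entangled pairs, up to Pauli operators determined by the keys.

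If the original record is $z$, then $\ell$ measures all its qubits in the Pauli basis $Z$ for $z=0$ and $X$ for $z=1$. Its result $m\in\{0,1\}^n$ is reported by all of $\Out(\ell)$. The node $p$ has a new setting $y\in\{0,1\}^n$. It measures $(Z+(-1)^{y_t}X)/\sqrt2$ on its $t$-th qubit, and reports the results $b\in\{0,1\}^n$. There is a string $c$, determined by $z$ and the keys, such that
\begin{equation}
\label{eq_chsh}
m_t\oplus c_t\oplus b_t=z\,y_t
\end{equation}
holds independently for each $t$ with probability $\cos^2(\pi/8)>0.85$.

Apply the induction hypothesis to each key in turn. We can thereby ensure that in every $p$-array, the probability of any key being reported inconsistently is at most a prescribed $\eta>0$.

Choose for each key one node from which to read it. For $v\in\Out(\ell)$, let $E_v$ be the event that Eq.~\eqref{eq_chsh} fails for at most $n/5$ values of $t$, when $z$ and $m$ are read from $v$. By Hoeffding's inequality, $E_v$ fails with probability at most $e^{-n/200}$ in a standard array.

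Now take any $p$-array. After renaming labels, its copies of $v$ and $p$ belong to a standard array. Starting from that standard array, replace the other copies one at a time until the given $p$-array is obtained. Every intermediate family is a $p$-array. When the copy of $w$ is replaced, read each key from a node other than $w$. This is possible because $|\Out(\ell_j)|\ge2$. With this reading, the replacement does not affect the probability of $E_v$, by (M2). Changing the reading before and after the replacement costs at most $2\eta$. Hence, in every $p$-array,
\[
\Pr[E_v\text{ fails}]\le e^{-n/200}+2|V|\eta .
\]

Suppose that $v,w\in\Out(\ell)$ report different values of $z$, and that both $E_v$ and $E_w$ hold. Adding their versions of Eq.~\eqref{eq_chsh} cancels $b$. We obtain a string within Hamming distance $2n/5$ of $y$ that is computed from the outcomes of copies other than $p$. By (M2) this string is independent of $y$, so such an event has probability at most $e^{-n/50}$. Altogether, the reports disagree with probability at most
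\[
|V|^2\big(2e^{-n/200}+4|V|\eta+e^{-n/50}\big),
\]
which is below $\delta$ for large $n$ and small $\eta$.
\end{proof}

Suppose first that an input $u^\sharp$ is a parent of $\ell\in\Gamma$, but that $u^\sharp\notin\past(p)$ for some $p\in\Out(\Gamma)$. Let the record at $\ell$ be a binary do-value $x_u$, and apply Lemma~\ref{lemma_lock} with $\delta<1$. In a standard array, flip the label of $u^\sharp$ for just one node of $\Out(\ell)$. The result is a $p$-array. Each copy reports its own label with certainty, so the reports always disagree. Hence no $\G$-model has this table, contradicting (ii).

Suppose next that $\Out(\Gamma)$ is not a face of the mDAG of $\G$. Adjacent latent nodes have nested sets $\Out(\ell)$. So if all these sets have size two, then $\Out(\Gamma)$ is a pair. This pair can share a random bit in $\G'$ but is independent in every $\G$-model, contradicting (ii).

Otherwise, some $\Out(\ell)$ contains three distinct nodes $v$, $w$ and $r$. Let the record at $\ell$ be a uniform bit, and apply Lemma~\ref{lemma_lock} once for every $p\in\Out(\Gamma)$. List the latent nodes of $\G$ as $\lambda_1,\dots,\lambda_T$, and fix the do-values. For $0\le t\le T$, let $i_t$ be a copy of type $v$ for even $t$ and of type $w$ for odd $t$. On its past, it gives the label $1$ to $\lambda_1,\dots,\lambda_t$ and the label $0$ to the other latent nodes. Let $j$ be a copy of type $r$ with all latent labels $0$.

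Since $\Out(\Gamma)$ is not a face, $\lambda_{t+1}$ lies outside the past of some $p\in\Out(\Gamma)$. Hence $i_t$ and $i_{t+1}$ belong to a common $p$-array, and their reports differ with probability at most $\delta$. The reports of $j$ and $i_0$ always agree. By considering the arrays $\{j,i_t,i_{t+1}\}$ in turn, we find that the reports of $j$ and $i_T$ differ with probability at most $T\delta$. But $j$ and $i_T$ share no latent node, so their reports are independent uniform bits. For $T\delta<1/2$ this again contradicts (ii). \qed

\end{document}
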